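# ONE FREQUENCY AT A TIME: AN ELEMENTARY PROOF OF CAUSAL IDENTIFICATION BY KERNEL RESIDUAL DISPLACEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel Residual Displacement (KRD) orients a cause–effect pair by comparing residual distributions across two regimes. Its main guarantee gives an explicit separation above which the true direction is recovered from finite samples, for both the linear and the Gaussian RBF kernel. The existing proof for the RBF kernel combines an expectation bound in a reproducing kernel Hilbert space with McDiarmid's inequality. We give a proof that needs neither. At a fixed frequency, the RBF statistic is a difference of sample means in the plane, and a single chain of inequalities passes from one frequency to their average. This proves the guarantee with its original assumptions and constants, and no concentration result is used without proof. We also prove the accompanying population statement and show by an example that its non-degeneracy condition must be imposed on distributions.

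## 1 INTRODUCTION

How much probability theory is needed to show that two regimes reveal a causal direction? Anonymous (2026), called the *source paper* below, studies an additive noise model observed in control (IC) and out of control (OOC). In the true direction, one of the two residuals keeps its distribution. KRD therefore scores each direction by the smaller of its two residual displacements, measured by maximum mean discrepancy (MMD). The main theorem of the source paper, its Theorem 2, states that the true direction has the lower empirical score with high probability once the reverse population score exceeds an explicit threshold.

The difficulty in that theorem lies in the sampling error of the displacement. For the linear kernel, this error is a sum of independent real variables, so its moment generating function factorizes. For the RBF kernel, it is controlled by the norm of an infinite-dimensional sum, and the usual treatment relies on martingale concentration.

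We observe that factorization suffices for the RBF kernel too. The squared norm is an average, over a frequency $\omega$, of squared errors in the means of $(\cos\omega z,\sin\omega z)$. By convexity, an exponential moment bound that holds at each frequency also holds for the average. The dependence between frequencies never has to be examined.

This paper makes three contributions. First, we bound the RBF sampling error using the same moment generating function estimate as for the linear kernel. Second, we deduce the full finite-sample theorem from first principles. Third, we state the exact condition for population identification and show that the three degenerate cases listed in the source paper do not exhaust its failures.

## 2 RELATED WORKS

**Martingale arguments** are the standard route to MMD deviation bounds. Gretton et al. (2012) combine symmetrization with the bounded-differences inequality of McDiarmid (1989). The simplest earlier argument we know replaces symmetrization with a second-moment calculation (Tolstikhin et al., 2017, Proposition A.1), and it remains in current use (Wang et al., 2026, Appendix A.4). The source paper also pairs an expectation bound with McDiarmid's inequality. Alternatively, one can invoke exponential inequalities for Hilbert-space-valued sums (Pinelis, 1994; Wolfer & Alquier, 2022).

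**Averaging arguments** supply our ingredients, all of which are classical. The frequency representation of MMD appears in Sriperumbudur et al. (2010), and sine–cosine features underlie the method of Rahimi & Recht (2007). Linearizing a squared norm with an auxiliary Gaussian vector is the device used by Hsu et al. (2012); Liu et al. (2025) give a spherical variant. Mollenhauer & Schillings (2023) apply the Gaussian device in Hilbert spaces, where it requires a trace-class variance proxy. We apply Jensen's inequality over frequencies first, so the Gaussian vector is two-dimensional and no such proxy is needed. We are not aware of an earlier derivation of the MMD bound along this route. The linear-kernel tail bound, the Lipschitz treatment of fitting error, and the final comparison of scores follow the source paper and are reproved here.

## 3 PROBLEM FORMULATION

We use the model of the source paper. The true direction is $u\to v$, and the IC regime is

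$$x_u=\eta_u,\qquad x_v=f(x_u)+\eta_v. \tag{1}$$

**Assumption 1** (Noise and regularity). *The variables $\eta_u,\eta_v$ are independent and centered, with standard deviations $\sigma_u,\sigma_v\in(0,\infty)$. The map $f$ is measurable and $\mathbb E f(\eta_u)^2<\infty$.*

**Assumption 2** (OOC perturbation). *For some $\delta>0$, the OOC regime arises from equation 1 by replacing either $\eta_u$ with $\eta_u+\delta\sigma_u$ (cause shift) or $\eta_v$ with $\eta_v+\delta\sigma_v$ (effect shift). Second moments remain finite.*

Index IC by $e=0$ and OOC by $e=1$, and fix a version of $g(y)=\mathbb E_0[x_u\mid x_v=y]$. The four residuals are

$$r_u=x_u-\mathbb E_0x_u,\qquad r_{v|u}=x_v-f(x_u),\qquad r_v=x_v-\mathbb E_0x_v,\qquad r_{u|v}=x_u-g(x_v).$$

Dividing each by its fixed positive IC scale gives the coordinates $z_u,z_{v|u},z_v,z_{u|v}$. Write $P_e^z$ for the law of coordinate $z$ in regime $e$. For independent $X,X'\sim P$ and $Y,Y'\sim Q$, the MMD is defined by

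$$D_k(P,Q)^2=\mathbb E k(X,X')+\mathbb E k(Y,Y')-2\,\mathbb E k(X,Y). \tag{2}$$

The displacement of $z$ and the score of a direction are

$$D_z=D_k(P_0^z,P_1^z),\qquad \tau(i\to j)=\min\{D_{z_i},D_{z_{j|i}}\}.$$

The data are two independent i.i.d. samples, of sizes $n_0$ and $n_1$, with $N=n_0+n_1$. Observation $\ell$ of regime $e$ has an ideal coordinate $z_\ell^{(e)}$ and a fitted coordinate $\widehat z_\ell^{(e)}$. The fitted values may depend on all the data. Applying equation 2 to their empirical distributions gives $\widehat D_z$, and hence $\widehat\tau$. KRD returns the direction with the smaller $\widehat\tau$.

## 4 METHOD

Theorems 1 and 2 are numbered to match the source paper. The main result, Theorem 2, uses only Lemmas 1–3 below. All proofs are in Appendix A.

### 4.1 RESIDUAL CHANGES AND POPULATION IDENTIFICATION

The finite-sample argument needs just one consequence of the causal model.

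**Lemma 1** (An invariant coordinate). *Under Assumptions 1–2, $D_{z_u}=0$ or $D_{z_{v|u}}=0$.*

Population identification thus depends only on the reverse direction. Recall that $k$ is *characteristic* if $D_k(P,Q)=0$ implies $P=Q$.

**Theorem 1** (Population identification). *Let Assumptions 1–2 hold and let $k$ be characteristic. Then $\tau(u\to v)<\tau(v\to u)$ if and only if both $z_v$ and $z_{u|v}$ change in law. Under an effect shift, this is equivalent to*

$$\mathbb P_0\big(g(x_v+\delta\sigma_v)\ne g(x_v)\big)>0. \tag{3}$$

**Remark 1** (Meaning of non-degeneracy). The source paper describes the hypothesis of its Theorem 1 in two ways. The preceding text asks that both reverse displacements be nonzero, which is the version proved here. The formal statement instead excludes three listed cases: weak causal strength, shift invariance, and shift equivariance. If that list is read literally, the statement is false, as Appendix B shows. Theorem 2 is unaffected, because it assumes a lower bound on $\tau(v\to u)$ directly.

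### 4.2 KERNEL RESIDUAL DISPLACEMENT AS AN AVERAGE

From now on, $k$ is the linear kernel $xy$ or the RBF kernel $\exp(-(x-y)^2/(2\lambda^2))$. Let $\omega\sim\mathcal N(0,\lambda^{-2})$ be independent of the data, and define

$$\begin{aligned}
&\text{linear:} &&\psi_\omega(x)=x, &&\Lambda=1,\\
&\text{RBF:} &&\psi_\omega(x)=(\cos\omega x,\ \sin\omega x), &&\Lambda=1/\lambda.
\end{aligned}$$

In the linear case $\omega$ plays no role. For a scalar or planar function $F$ of $\omega$, let $\|F\|=(\mathbb E_\omega|F(\omega)|^2)^{1/2}$, where $|\cdot|$ is Euclidean length.

**Lemma 2** (Frequency representation). *For both kernels, and for distributions $P,Q$ with finite means,*

$$D_k(P,Q)=\|\mathbb E_P\psi-\mathbb E_Q\psi\|,\qquad \|\psi(x)-\psi(y)\|\le\Lambda|x-y|.$$

### 4.3 FINITE-SAMPLE IDENTIFICATION

The remaining assumption is also that of the source paper. Fix $\gamma\in(0,1)$ and abbreviate its fitting error $\varepsilon_{\rm fit}(n_0,n_1,\gamma/2)$ to $\varepsilon$.

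**Assumption 3** (Finite-sample regularity).

- *With probability at least $1-\gamma/2$, the bound $\frac1{n_e}\sum_{\ell}|\widehat z_\ell^{(e)}-z_\ell^{(e)}|\le\varepsilon$ holds simultaneously for all four coordinates and both regimes.*
- *For the linear kernel only, there is $\sigma_0>0$ such that $\mathbb E\, e^{s(z-\mathbb Ez)}\le e^{\sigma_0^2s^2/2}$ for every coordinate, regime, and $s\in\mathbb R$.*

Put $m=1/n_0+1/n_1$. The normalized sampling error of coordinate $z$ at frequency $\omega$ is

$$S_z(\omega)=\sum_{e=0}^1\sum_{\ell=1}^{n_e}\frac{(-1)^e}{n_e\sqrt m}\Big(\psi_\omega(z_\ell^{(e)})-\mathbb E_{P_e^z}\psi_\omega\Big). \tag{4}$$

The squares of the $N$ weights in this sum add up to one.

**Lemma 3** (Sampling error). *Let $b>0$. Set $\rho=\sigma_0b$ for the linear kernel under Assumption 3, and $\rho=1+b$ for the RBF kernel. Then every coordinate satisfies $\mathbb P(\|S_z\|>\rho)\le2e^{-b^2/2}$.*

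A union bound and the triangle inequality now give the main theorem.

**Theorem 2** (Finite-sample identification; Anonymous, 2026). *Let Assumptions 1–3 hold, and set*

$$E_{N,\gamma}=\begin{cases}
2\varepsilon+\sigma_0\sqrt{2\log(16/\gamma)\left(\frac1{n_0}+\frac1{n_1}\right)}, &\text{linear},\\[4pt]
\frac2\lambda\varepsilon+\left(1+\sqrt{2\log(16/\gamma)}\right)\left(\frac1{\sqrt{n_0}}+\frac1{\sqrt{n_1}}\right), &\text{RBF}.
\end{cases}$$

*If $\tau(v\to u)>2E_{N,\gamma}$, then $\widehat\tau(u\to v)<\widehat\tau(v\to u)$ with probability at least $1-\gamma$.*

## 5 COMPARISON

**What is removed** Table 1 compares Lemma 3 with the bounded-differences argument. Both start from Hoeffding's lemma and end with Markov's inequality. In between, the earlier argument bounds the mean of the norm, checks its sensitivity to each observation, and uses McDiarmid's inequality, whose standard proof applies Hoeffding's lemma conditionally along a Doob martingale. Equation 6 in Appendix A.3 replaces all of these steps. Its input is the product bound that the linear kernel requires in any case.

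Table 1: Ingredients of the RBF sampling bound.

| Ingredient | Bounded differences | This paper |
|---|---|---|
| Independent summands | Hilbert-space-valued | Real, after projection from the plane |
| Bound on the expected norm | Separate calculation | Not needed |
| Effect of changing one observation | Separate calculation | Not needed |
| Martingale decomposition | Inside McDiarmid's inequality | Not needed |
| Auxiliary averaging | None | One frequency and one planar Gaussian |

**Scope** Bounded differences applies to every bounded kernel, whereas our argument uses the frequency representation. This loses nothing for Theorem 2, which concerns exactly the two kernels treated here.

## 6 CONCLUSION

The finite-sample guarantee for KRD follows from one invariant residual and one moment generating function bound for independent real variables. The linear kernel uses that bound directly, and the RBF kernel uses its average over frequencies and Gaussian directions. The resulting proof keeps the original assumptions, thresholds, and confidence level. At the population level, identification holds exactly when both reverse residuals change in law, which for effect shifts reduces to an explicit condition on the reverse regression.

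## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been checked in a proof assistant.

## A PROOFS OF THE MAIN RESULTS

### A.1 PROOFS FOR SECTION 4.1

*Proof of Lemma 1.* Under IC, $(r_u,r_{v|u})=(\eta_u,\eta_v)$. Under OOC, this pair is $(\eta_u+\delta\sigma_u,\eta_v)$ or $(\eta_u,\eta_v+\delta\sigma_v)$. One entry keeps its law, and its scale is the same in both regimes. □

*Proof of Theorem 1.* Lemma 1 gives $\tau(u\to v)=0$. Since $k$ is characteristic, $\tau(v\to u)>0$ exactly when both reverse laws change.

Under an effect shift, the mean of $r_v$ moves by $\delta\sigma_v>0$, so its law changes. Put $V=f(\eta_u)+\eta_v$. The IC and OOC laws of $r_{u|v}$ are those of $R$ and $R+H$, where

$$R=\eta_u-g(V),\qquad H=g(V)-g(V+\delta\sigma_v).$$

If $H=0$ almost surely, these laws agree. Conversely, suppose they agree. Then $R$ and $R+H$ are both square integrable, and so is $H$. Since $H$ is a function of $V$ and $\mathbb E[R\mid V]=0$,

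$$\mathbb EH^2=\mathbb E(R+H)^2-\mathbb ER^2=0.$$

Thus the law of $z_{u|v}$ changes exactly when equation 3 holds. □

### A.2 PROOFS FOR SECTION 4.2

*Proof of Lemma 2.* Both claims are immediate for the linear kernel. For the RBF kernel, the Gaussian characteristic function gives

$$\mathbb E_\omega[\psi_\omega(x)\cdot\psi_\omega(y)]=\mathbb E_\omega\cos(\omega(x-y))=k(x,y).$$

Expanding $\|\mathbb E_P\psi-\mathbb E_Q\psi\|^2$ therefore yields equation 2. A chord is no longer than its arc, so $|\psi_\omega(x)-\psi_\omega(y)|\le|\omega||x-y|$. The second claim follows from $\mathbb E\omega^2=\lambda^{-2}$. □

### A.3 PROOFS FOR SECTION 4.3

We first recall the lemma of Hoeffding (1963): if $|Y|\le c$, then $h(t)=\log\mathbb E\, e^{t(Y-\mathbb EY)}\le c^2t^2/2$ for all real $t$. Indeed, $h(0)=h'(0)=0$, and $h''(t)$ is the variance of $Y$ under its law reweighted in proportion to $e^{tY}$. This variance is at most $c^2$, and integrating twice gives the claim.

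*Proof of Lemma 3.* Write $S=S_z$, and let $\mathbb E$ without a subscript denote expectation over the data. For each fixed $\omega$ and each $s$ of the same dimension as $\psi_\omega$, multiplying the moment generating functions of the independent terms in equation 4 gives

$$\mathbb E\,e^{s\cdot S(\omega)}\le e^{\sigma^2|s|^2/2}. \tag{5}$$

For the linear kernel, $\sigma=\sigma_0$ by Assumption 3. For the RBF kernel, $\sigma=1$ by Hoeffding's lemma, because $|s\cdot\psi_\omega|\le|s|$.

In the linear case, $S$ is a real variable that does not depend on $\omega$. Markov's inequality with $s=\pm b/\sigma_0$ gives $\mathbb P(|S|>\sigma_0b)\le2e^{-b^2/2}$.

In the RBF case, let $G\sim\mathcal N(0,I_2)$ be independent of everything else. For $0<\theta<1$,

$$\mathbb E\,e^{\theta\|S\|^2/2}
\;\le\;\mathbb E_\omega\mathbb E\,e^{\theta|S(\omega)|^2/2}
\;=\;\mathbb E_{\omega,G}\,\mathbb E\,e^{\sqrt\theta\,G\cdot S(\omega)}
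\;\le\;\mathbb E_G\,e^{\theta|G|^2/2}
\;=\;\frac1{1-\theta}. \tag{6}$$

The four steps are Jensen's inequality, the identity $\mathbb E_Ge^{G\cdot x}=e^{|x|^2/2}$, equation 5, and a Gaussian integral. All integrands are nonnegative, so the expectations may be interchanged. Markov's inequality with $\theta=b/(1+b)$ now gives

$$\mathbb P(\|S\|>1+b)\le(1+b)\,e^{-b(1+b)/2}\le2e^{-b^2/2},$$

where the last step uses $2e^{b/2}\ge2+b$. □

*Proof of Theorem 2.* Take $b=\sqrt{2\log(16/\gamma)}$, so that $2e^{-b^2/2}=\gamma/8$. By Assumption 3 and Lemma 3, outside an event of probability at most $\gamma/2+4\cdot\gamma/8=\gamma$, the fitting bounds hold and $\|S_z\|\le\rho$ for all four coordinates. Lemma 2 and the triangle inequality then give

$$|\widehat D_z-D_z|
\le\sum_{e=0}^1\frac1{n_e}\sum_{\ell=1}^{n_e}\big\|\psi(\widehat z_\ell^{(e)})-\psi(z_\ell^{(e)})\big\|+\sqrt m\,\|S_z\|
\le2\Lambda\varepsilon+\rho\sqrt m\le E_{N,\gamma}.$$

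The last step is an equality for the linear kernel and uses $\sqrt m\le n_0^{-1/2}+n_1^{-1/2}$ for the RBF kernel. One forward displacement is zero by Lemma 1, and both reverse displacements are at least $\tau(v\to u)$. Hence

$$\widehat\tau(u\to v)\le E_{N,\gamma}<\tau(v\to u)-E_{N,\gamma}\le\widehat\tau(v\to u).\qquad\square$$

## B A DEGENERACY OUTSIDE THE LISTED CASES

This example justifies Remark 1 and is not used in Appendix A.

**Construction** Let $\eta_u=J+T$, where $\mathbb P(J=j)=2^{-|j|}/3$ for $j\in\mathbb Z$ and $T$ is uniform on $[-\frac12,\frac12)$. Let $\eta_v$ be uniform on $(-\frac18,\frac18)$, with $J,T,\eta_v$ independent. Cut each interval $I_j=[j-\frac12,j+\frac12)$ at $j+(-1)^j/6$ into two half-open cells, whose lengths are $\frac13$ and $\frac23$ in some order. Let $f(x)$ be the midpoint of the cell containing $x$, and apply a cause shift with $\delta\sigma_u=1$. Assumptions 1–2 hold, since $\sigma_u^2=49/12$ and $|f(x)-x|\le\frac13$.

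**Both scores vanish** In each regime, the density of $x_u$ is positive and constant on every $I_j$. Distinct midpoints are at least $\frac13$ apart, so $f(x_u)$ is the midpoint nearest to $x_v$. Given $x_v$, the variable $x_u$ is uniform on the corresponding cell. Hence $g(x_v)=f(x_u)$ almost surely in both regimes. The version of $g$ is irrelevant, because the two laws of $x_v$ have the same null sets. In both regimes, $r_{u|v}=x_u-f(x_u)$ therefore has law

$$\tfrac13\,\mathrm{Unif}\left(-\tfrac16,\tfrac16\right)+\tfrac23\,\mathrm{Unif}\left(-\tfrac13,\tfrac13\right).$$

Together with Lemma 1, this gives $\tau(v\to u)=0=\tau(u\to v)$.

**None of the listed cases applies**

- *Weak causal strength* means that $g$ is nearly constant. Here $\mathrm{Var}(r_{u|v})=1/36$, so $g(x_v)$ explains a fraction $146/147$ of the variance of $x_u$.
- *Shift invariance* means that $f(\eta_u+1)$ and $f(\eta_u)$ agree, pointwise or in law. Here their means are $1$ and $0$.
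- *Shift equivariance* means that $g(f(x+1)+\eta_v)-g(f(x)+\eta_v)=1$, which here reads $f(x+1)-f(x)=1$. For $x\in I_j$, the offset $f(x)-j$ lies in $\{-\frac16,\frac13\}$ when $j$ is even and in $\{-\frac13,\frac16\}$ when $j$ is odd. These sets are disjoint, so the identity fails for every $x$.

The shift thus changes the value of the reverse regression residual almost surely while preserving its distribution.
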